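# Distributed Saddle Point Problems under the Minty Condition: Lower Bounds and Optimal Local Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the minimax error of federated methods for smooth non-convex-non-concave saddle point problems under the Minty condition. The first part proves lower bounds for all randomized algorithms. The second gives algorithms that match them up to absolute constants, for any number of workers, rounds and local steps and any level of noise and heterogeneity. With exact local oracles, smoothness $L$, initial distance $R$ and heterogeneity $D$, an $\varepsilon$-stationary point takes $\Theta(1+\min\{L^2R^2/\varepsilon^2,\ L^2R^2D^2/\varepsilon^4\})$ rounds. Thus heterogeneity far below the target accuracy, which is harmless in minimization, can force many rounds. The main tool is an unconstrained smooth saddle function in dimension $d$ on which even constant accuracy requires $\exp(\Omega(d))$ queries.

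**Keywords:** distributed optimization; saddle point problems; Minty condition; lower and upper bounds; local methods

## 1 Introduction

Training an adversarial model on data that stay with their owners leads to the saddle point problem (SPP)
$$
\min_{x}\max_{y}\ f(x,y):=\frac1M\sum_{m=1}^M f_m(x,y).\tag{1}
$$
Worker $m$ can sample gradients of $f_m$ only. Communication is expensive, so the workers exchange information $K$ times, and each makes $H$ oracle calls before every exchange. This gives $T=KH$ calls per worker.

Beznosikov, Samokhin and Gasnikov [1] studied lower bounds and near-optimal methods for convex-concave problems of this form. Their motivating application, GAN training, is not convex-concave. They therefore also analyzed a minibatch method and a local method under the Minty condition. The guarantee for the local method contains an error floor that does not decrease with $T$, and no lower bound is given for this class.

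This leaves two questions. Does the floor belong to the problem or to the method? Can local steps ever improve on minibatching? We answer both.

### 1.1 Our contributions

Let $F=(\nabla_xf,-\nabla_yf)$ and let $\sigma^2$ bound the oracle variance. For $M\ge2$ we prove that the best worst-case value of $\mathbb E\|F(\hat z)\|^2$ is, up to absolute constants,
$$
\mathcal E=\frac{L^2R^2}{T}+\min\Big\{L^2R^2,\frac{LR\sigma}{\sqrt{MT}}\Big\}+\min\Big\{\frac{L^2R^2}{K},\ \frac{LRD}{\sqrt K}+\frac{LR\sigma}{\sqrt T}\Big\}.\tag{2}
$$

- **Lower bounds.** They hold for arbitrary randomized algorithms, with unbounded queries and messages, and lose no logarithmic factors. The hard instances are saddle functions, not just vector fields.

- **Hardness at constant accuracy.** We perturb $\frac12\|x\|^2-\frac12\|y\|^2$ smoothly inside a ball so that finding an approximate stationary point takes $\exp(\Omega(d))$ queries. The radius, the smoothness and the accuracy are absolute constants. It follows that an oracle error $D$ makes Minty problems exponentially hard below accuracy of order $\sqrt{LRD}$.

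- **Local method.** An anchored Extra Step method with a delayed correction attains (2) in the regime where minibatching does not. Each worker sends $O(1)$ vectors per round.

| | bound on $\mathbb E\lVert F(\hat z)\rVert^2$ |
|---|---|
| minibatch method [1, Thm 4.1] | $O\big(\frac{L^2R^2}{K}+\frac{\sigma^2K}{MT}\big)$ |
| local method [1, Thm 5.1] | $O\big(\frac{L^2R^2}{T}+\frac{[HLR(HD^2+\sigma^2)]^{2/3}}{T^{1/3}}+\frac{\sigma^2}{M}+LR\sqrt{H(HD^2+\sigma^2)}\big)$ |
| this paper, lower and upper | $\Theta(\mathcal E)$ |

*Table 1. Bounds under the Minty condition with a central server. In [1], $R$ must also bound the iterates.*

### 1.2 Related works

- **Local methods for SPPs.** The analysis of [1] was extended to changing networks in [2], again with an error floor in the Minty case. The faster rates in [3] and the lower bounds in [4] concern monotone operators.

- **Minty problems.** With an exact oracle, Extra Step needs $O(L^2R^2/\varepsilon^2)$ calls [5], and there is an algorithm polynomial in $d$ and $\log(1/\varepsilon)$ [6]. Our methods use two stepsizes, as in [7]. Solving a regularized problem on one node and then correcting it is familiar from methods based on Hessian similarity [8], which we do not assume.

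- **Lower bounds.** For homogeneous convex minimization, [9] determines the rate in our communication model up to a factor $\log^2M$. Non-convex minimization is treated in [10]. Our chain adapts the hard function and random rotation of [11], the random masking of [12] and the alternating split of [13]. Minimization instances cannot give the term $LRD/\sqrt K$; see the discussion in Section 4.

- **Hardness of min-max problems.** Bernasconi, Castiglioni, Celli and Hollender [14] proved an exponential query bound on the cube, which excludes $\mathrm{poly}(d,1/\varepsilon)$ algorithms. For (2) we need an unconstrained Euclidean instance whose accuracy does not shrink with $d$. We start from a hard fixed-point map in the style of [15], using nearly orthogonal vertices in the spirit of [16]. As in [14, 17], fixed-point hardness is used twice, once in an outer mechanism and once inside each gadget. The new step is the passage from the map to a function, which goes through a clocked flow.

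## 2 Settings and assumptions

We work on $\mathbb R^{d}$ with $z=(x,y)$, the Euclidean norm and the starting point $0$. Put $F_m=(\nabla_xf_m,-\nabla_yf_m)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Assumption 1.** Every $F_m$ is $L$-Lipschitz.

**Assumption 2 (Minty).** There is $z^*$ with $\|z^*\|\le R$ and $\langle F(z),z-z^*\rangle\ge0$ for all $z$.

**Assumption 3.** A call by worker $m$ at $z$ draws a fresh independent sample $\xi$ and returns $f_m(z,\xi)$ and its operator $F_m(z,\xi)$. We have $\mathbb EF_m(z,\xi)=F_m(z)$ and $\mathbb E\|F_m(z,\xi)-F_m(z)\|^2\le\sigma^2$.

**Assumption 4.** $\|F_m(z)-F(z)\|\le D$ for all $m$ and $z$.

These are the assumptions of [1, Section 5], without the bound on the iterates. Assumptions 1 and 2 imply $F(z^*)=0$, and hence $\|F(0)\|\le LR$.

**Definition 2.1.** An *$(M,K,H)$-algorithm* runs for $K$ rounds, and each worker makes $H$ calls per round. A query may be any measurable function of a shared random seed, all answers from earlier rounds, and the same worker's earlier answers in the current round. The output $\hat z$ may depend on the seed and all answers.

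A random problem is *$\epsilon$-hard* if it always satisfies Assumptions 1–4 and every $(M,K,H)$-algorithm has $\|F(\hat z)\|^2\ge\epsilon$ with probability at least $1/2$.

## 3 Lower bounds

The hard function has two parts. A *labyrinth* keeps $\|F\|$ large but violates the Minty inequality by a bounded amount. A *chain* pulls weakly towards a distant point $z^*$, where the labyrinth is switched off.

The chain's contribution to the Minty inequality is force times distance. A weak force therefore restores the inequality, and a weak force is easy to hide in heterogeneity or noise. The proofs are in Appendix B.

### 3.1 Deterministic lower bounds

The first theorem supplies the labyrinth. Write $Q(x,y)=\frac12\|x\|^2-\frac12\|y\|^2$.

**Theorem 3.1.** For every $n\ge C$ there is a random function $p$ on $\mathbb R^{11n}\times\mathbb R^{12n}$ with the following properties.

1. It vanishes outside the ball of radius $C$, and both $p$ and $\nabla p$ are $C$-Lipschitz.
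2. A randomized algorithm with at most $\exp(cn)$ queries to $(p,\nabla p)$ outputs a point $w$ with $\|\nabla(Q+p)(w)\|<c$ with probability at most $1/10$.

**Theorem 3.2.** Let $M\ge2$ and let the oracles be exact. There is an $\epsilon$-hard problem of dimension $O(K\log(MT))$ with
$$
\epsilon=c\min\Big\{\frac{L^2R^2}K,\frac{LRD}{\sqrt K}\Big\}.
$$
There is also a $(cL^2R^2/T)$-hard problem in which all $f_m$ are equal.

Take $M=2$ and $K=1$, and use only the first worker. This gives a statement about inexact oracles.

**Corollary 3.3.** Let $0<D\le LR$ and $d\ge C$. Suppose an algorithm queries an $L$-smooth function whose gradient is within $D$ of $\nabla f$ everywhere, where $f$ is $L$-smooth and satisfies Assumption 2. Guaranteeing $\mathbb E\|F(\hat z)\|^2\le cLRD$ in dimension $d$ requires $\exp(cd)$ queries.

### 3.2 Stochastic lower bounds

**Theorem 3.4.** For every $M\ge1$ and each of the values
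$$
\epsilon=c\min\Big\{\frac{L^2R^2}K,\frac{LR\sigma}{\sqrt T}\Big\},\qquad
\epsilon=c\min\Big\{L^2R^2,\frac{LR\sigma}{\sqrt{MT}}\Big\},
$$
there is an $\epsilon$-hard problem in which all $f_m$ are equal.

### 3.3 Connection of lower bounds

The largest of the four bounds in Theorems 3.2 and 3.4 is at least $c\mathcal E$. Hence, for $M\ge2$, every algorithm has $\mathbb E\|F(\hat z)\|^2\ge c\mathcal E$ on some problem satisfying Assumptions 1–4.

## 4 Optimal algorithms

Set $\gamma=1/(56L)$ and $\delta^2=D^2+\sigma^2/H$. Both methods use the same extra step. Given $z_t$, compute a minibatch estimate $g_t$ of the operator at $z_t$, put
$$
z_{t+1/2}=z_t-\frac{g_t}{2L},\tag{3}
$$
and compute a fresh estimate $g_{t+1/2}$ at $z_{t+1/2}$. The proofs are in Appendix C.

### 4.1 Minibatch method

This is the centralized method of [1], with two stepsizes and a tuned number of iterations.

> **Algorithm 1** (for $K\ge2$).
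>
> **Parameters:** $I=\min\{\lfloor K/2\rfloor,\lceil LR\sqrt{MT}/\sigma\rceil\}$, with $I=\lfloor K/2\rfloor$ if $\sigma=0$. Each estimate averages all calls of all workers over $\lfloor K/(2I)\rfloor$ rounds.
>
> Start from $z_0=0$. For $t=0,\dots,I-1$, perform (3) and set $z_{t+1}=z_t-\gamma g_{t+1/2}$.
>
> **Output:** a uniformly random point among $z_0,\dots,z_{I-1}$.

**Theorem 4.1.** Under Assumptions 1–3, Algorithm 1 satisfies
$$
\mathbb E\|F(\hat z)\|^2\le C\Big(\frac{L^2R^2}K+\frac{LR\sigma}{\sqrt{MT}}+\frac{\sigma^2}{MT}\Big).
$$

### 4.2 New local algorithm

One worker makes local steps while tied to an anchor $w$. The others then measure its bias at one random point of its trajectory, and this measurement corrects the anchor.

> **Algorithm 2** (for $H\ge2$).
>
> **Parameters:** batch size $b=\min\{\lfloor H/2\rfloor,\max\{1,\lceil\sigma\sqrt T/(LR)\rceil\}\}$, $I=\lfloor H/(2b)\rfloor$, $J=\lceil K/2\rceil$ and $\rho=\max\{1/(\gamma I),\ \delta\sqrt J/R\}$.
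>
> Start from $w=0$ and repeat the following $J$ times, omitting the last correction round.
>
> 1. *Local round.* Worker 1 sets $z_0=w$. For $t=0,\dots,I-1$, it performs (3) with its own batches of size $b$ and sets
> $$z_{t+1}=\frac{z_t-\gamma g_{t+1/2}+\gamma\rho w}{1+\gamma\rho}.$$
> It computes $\bar g=\frac1I\sum_tg_{t+1/2}$ and broadcasts $z_{t+1/2}$ for a uniformly random $t$.
> 2. *Correction round.* Each worker $m$ computes the average $d_m$ of $H$ calls at the broadcast point. With $\Delta=\frac1M\sum_md_m-d_1$, the new anchor is
> $$w^+=w-\frac{\bar g+\Delta}{4\rho}.$$
>
> **Output:** a uniformly random one of the $IJ$ points $z_t$, $0\le t<I$.

**Theorem 4.2.** Under Assumptions 1–4, Algorithm 2 satisfies
$$
\mathbb E\|F(\hat z)\|^2\le C\Big(\frac{L^2R^2}T+\frac{LR\delta}{\sqrt K}+\delta^2\Big).
$$

**Theorem 4.3 (main result).** Let $M\ge2$, $K,H\ge1$, $L,R>0$ and $D,\sigma\ge0$. Then
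$$
c\,\mathcal E\le\inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \mathbb E\|F(\hat z)\|^2\le C\,\mathcal E.
$$
The infimum is over $(M,K,H)$-algorithms. The supremum is over problems of any dimension satisfying Assumptions 1–4.

**Discussions.**

- *When local steps help.* If $\delta\ge LR/\sqrt K$, minibatching is optimal. Below this threshold the error is of order $L^2R^2/T+LR\delta/\sqrt K$. It can be arbitrarily smaller than $L^2R^2/K$, and more workers do not reduce it.

- *The floor.* A term of order $LRD$ is unavoidable in one round. With $K$ rounds it falls to $LRD/\sqrt K$, and it need not grow with $H$. Theorem 4.2 with $K=1$ and $\sigma=0$ reaches $O(LRD)$ in $O(LR/D)$ calls, so the threshold in Corollary 3.3 is sharp.

- *Rounds.* For $\sigma=0$ and $H\ge CL^2R^2/\varepsilon^2$, the optimal number of rounds for $\mathbb E\|F\|^2\le\varepsilon^2$ is
$$\Theta\Big(1+\min\Big\{\frac{L^2R^2}{\varepsilon^2},\frac{L^2R^2D^2}{\varepsilon^4}\Big\}\Big).$$

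- *The second player matters.* If $y$ is absent, $z^*$ is a global minimizer. A step of size $1/L$ along $-\nabla f_1$ then decreases $f$ by at least $(\|\nabla f\|^2-D^2)/(2L)$, so one worker reaches $L^2R^2/T+D^2$ alone. At $D=\varepsilon/2$, minimization needs no communication, while SPPs need order $L^2R^2/\varepsilon^2$ rounds.

- *Scope.* The results concern unconstrained problems with a server. We do not treat general graphs, and the constants in Theorem 3.1 are very far from practical.

# Supplementary Material

## A General facts and technical lemmas

**Lemma A.1** [18]. If $v$ is uniform on the unit sphere of $\mathbb R^n$ and $\|q\|\le1$, then $\mathbb P(|\langle v,q\rangle|\ge s)\le2\exp(-ns^2/2)$.

**Lemma A.2** [19]. Let $p_1$ be bounded and $\ell$-Lipschitz on a Euclidean space, and let $\lambda>0$. Then
$$
p(w)=\max_a\min_b\Big\{p_1(w+a+b)+\frac{\|b\|^2}{4\lambda}-\frac{\|a\|^2}{2\lambda}\Big\}\tag{4}
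$$
has a $(1/\lambda)$-Lipschitz gradient.

The function $p$ is also $\ell$-Lipschitz. Comparison with $b=0$ and $a=0$ shows that (4) can be restricted to $\|b\|\le4\lambda\ell$ and $\|a\|\le2\lambda\ell$.

**Lemma A.3.** Let Assumptions 1 and 2 hold and let $z'=z-g/(2L)$. Suppose $\mathbb E\|g-F(z)\|^2\le\beta^2$ and $\mathbb E\|g'-F(z')\|^2\le\beta^2$. Then
$$
\mathbb E\|F(z)\|^2\le32L\,\mathbb E\Big[\langle F(z'),z-z^*\rangle-\frac\gamma2\|g'\|^2\Big]+34\beta^2.
$$

**Proof.** Put $e=g-F(z)$. Smoothness gives $\|F(z')-g\|\le\|g\|/2+\|e\|$. By the Minty condition at $z'$,
$$
\langle F(z'),z-z^*\rangle\ge\frac{\langle F(z'),g\rangle}{2L}\ge\frac{\|g\|^2/4-\|e\|^2}{2L}.
$$
Also $\|g'\|\le\frac32\|g\|+\|e\|+\|g'-F(z')\|$, so $\mathbb E\|g'\|^2\le7\mathbb E\|g\|^2+6\beta^2$. The expectation of the bracket is therefore at least $\mathbb E\|g\|^2/(16L)-\beta^2/L$. Finally, $\mathbb E\|F(z)\|^2\le2\mathbb E\|g\|^2+2\beta^2$. ∎

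## B Proof of Theorems from Section 3

### B.1 The labyrinth: proof of Theorem 3.1

Let $v_0,\dots,v_P$ be independent uniform unit vectors in $\mathbb R^n$, where $P$ is chosen in Step 4. In Steps 1–3 we assume
$$
|\langle v_i,v_j\rangle|\le1/100\quad\text{for all }i\ne j.\tag{5}
$$
If (5) fails, we set $p=0$. No constant below depends on $n$ or $P$.

#### Step 1. A map with hidden fixed points

Let $\Gamma:\mathbb R\to\mathbb R^n$ satisfy $\Gamma(i)=v_i$, be linear between consecutive integers, and be constant on each side of $[0,P]$. Put
$$
\eta=1/50,\qquad r(q)=\operatorname{dist}(q,\Gamma(\mathbb R))/\eta,\qquad [s]=\min\{1,\max\{0,s\}\}.
$$
Suppose $\|q-\Gamma(s)\|\le5\eta$ with $s\in[0,P]$, and let $i_0$ be an integer nearest to $s$. By (5),
$$
\langle v_{i_0},q\rangle\ge0.39,\qquad\langle v_i,q\rangle\le0.11\quad\text{for }i\notin\{\lfloor s\rfloor,\lceil s\rceil\}.\tag{6}
$$
Hence, on the tube $\{r<5\}$, the index
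$$
\iota(q)=\frac{\sum_ii\,(\langle v_i,q\rangle-1/4)_+}{\sum_i(\langle v_i,q\rangle-1/4)_+}
$$
lies between $\lfloor s\rfloor$ and $\lceil s\rceil$. It is locally $C$-Lipschitz, because only two consecutive terms can be active and the denominator is at least $0.14$.

Define $B(q)=v_0$ outside the tube. Inside it, define
$$
B(q)=v_0+[3-r(q)]\Big(\Gamma\big(\iota(q)+2-4[r(q)-1]\big)-v_0\Big).
$$
The map $B$ is $C$-Lipschitz and equals $v_0$ when $r\ge3$. When $r<3$, it is a convex combination of $v_0$ and vertices $v_i$ with $|i-\iota(q)|\le3$. In particular, $\|B\|\le1$.

Call $q$ *terminal* if $\langle v_i,q\rangle>1/4$ for some $i\ge P-1$.

**Lemma B.1.** If $q$ is not terminal, then $\|B(q)-q\|\ge\eta$.

**Proof.** The claim is clear when $r(q)\ge1$ and $B(q)$ lies on the curve. Two cases remain, in which we take $s$ and $i_0$ as in (6).

If $r<1$, then $B(q)=\Gamma(\iota+2)$, and $\iota\le P-2$ because $q$ is not terminal. So $B(q)$ involves only indices at least $\lfloor s\rfloor+2>i_0$.

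If $2<r<3$ and $\iota>2$, then $i_0\ge2$, and $B(q)$ involves only indices at most $\lceil s\rceil-2<i_0$.

In both cases $\langle v_{i_0},q-B(q)\rangle\ge0.38$. ∎

#### Step 2. A clocked flow

The state is $w=(x_0,\dots,x_{10};\,y_0,\dots,y_{10},q)$, with all components in $\mathbb R^n$. The $x_j$ belong to the minimizing player and the other components to the maximizing player.

The component $q$ acts as a clock. For a constant $\nu$ fixed below, it produces the signals
$$
s_0(q)=\sin(\nu\|q-v_0\|),
$$
$$
s_j(q)=\sum_{\substack{1\le i\le P\\ i\equiv j\ (\mathrm{mod}\ 10)}}[5-r(q)]\,[5-|\iota(q)-i|]\,\sin(\nu\|q-v_i\|),\qquad1\le j\le10.
$$
The sums are zero outside the tube, and each has at most one nonzero term.

Let $\Pi$ be the projection onto the ball of radius 2. Consider the system
$$
\begin{aligned}
\dot q&=\Pi(B(q)-q),\\
\dot y_j&=10\nu\,(s_j(q))_+\,\Pi(\Pi x_j-y_j),\\
\dot x_j&=10\nu\,(-s_j(q))_+\,\Pi(x_j-B(y_j)).
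\end{aligned}\tag{7}
$$
A positive signal copies $x_j$ into $y_j$. A negative signal repels $x_j$ from $B(y_j)$. The right-hand side $V(w)$ is bounded and Lipschitz, and we denote its flow by $\phi_t$.

Put $\kappa(q)=(\|q\|-2)_+$. Since $\|B\|\le1$ and $\|\Pi x_j\|\le2$, each $\kappa(x_j)$ is nondecreasing along the flow, while $\kappa(y_j)$ and $\kappa(q)$ are nonincreasing. Let
$$
W(w)=\sum_j\big(\kappa(x_j)-\kappa(y_j)\big).
$$
Given $\tau>0$, call $w$ *ordinary* if none of the components $q,y_0,\dots,y_{10}$ of $\phi_t(w)$ is terminal for any $t\in[0,\tau]$.

**Lemma B.2.** There are absolute constants $\tau$ and $\nu$ such that $W(\phi_\tau(w))\ge W(w)+1$ for every ordinary $w$.

**Proof.** *Some signal completes a cycle.* At time zero put $b=B(q)-q$, so $\|b\|\ge\eta$. Some vertex $v_i$ with positive weight in $B(q)$ satisfies $\langle v_i-q,b\rangle\ge\|b\|^2$. Then $\eta\le\|v_i-q\|\le\|b\|+2$, and
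$$
\frac d{dt}\|q-v_i\|=-\frac{\langle v_i-q,\Pi b\rangle}{\|v_i-q\|}\le-\frac{\|b\|\,\|\Pi b\|}{\|b\|+2}\le-\frac{\eta^2}3.
$$
This derivative is a $C$-Lipschitz function of $q$ on $\{\|q-v_i\|\ge\eta/2\}$, and $\|\dot q\|\le2$. So it stays below $-\eta^2/4$ for an absolute time $\tau$, independent of $\nu$.

If $i\ge1$, then initially $r<3$ and $|\iota-i|\le3$. After decreasing $\tau$, both cutoff factors for $v_i$ equal 1 throughout $[0,\tau]$. Thus, whether or not $i=0$, some signal $s_j$ equals $\sin(\nu\|q-v_i\|)$ on this interval.

Take $\nu=16\pi/(\eta^2\tau)$. The phase decreases monotonically by at least $4\pi$, at speed at most $2\nu$. Hence $s_j$ traverses a full positive arch, followed immediately by a full negative arch. On each arch $\int10\nu|s_j|\,dt\ge10$. We use this integral as the time variable.

*The positive arch.* Here $x_j$ is fixed. While $\|y_j\|\ge3$, this norm decreases at rate at least $2(\|y_j\|-2)/(\|y_j\|+2)\ge2/5$. So if initially $\|y_j\|\ge4$, then $\kappa(y_j)$ drops by at least 1, and we are done.

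Otherwise the distance $\zeta=\|y_j-\Pi x_j\|$ starts below 6 and obeys $\zeta'=-\min\{\zeta,2\}$. It ends below $2\exp(-8)<\eta/2$. At that moment $\|x_j-B(y_j)\|\ge\eta/2$. This follows from Lemma B.1 if $\|x_j\|\le2$, and from $\|B\|\le1$ otherwise.

*The negative arch.* Now $y_j$ is fixed. The distance $\zeta=\|x_j-B(y_j)\|$ starts at some $\zeta_0\ge0.01$ and obeys $\zeta'=\min\{\zeta,2\}$. It is at least 2 after time $\ln200<6$, so it ends at least at $\zeta_0+8$. Therefore $\kappa(x_j)$ rises from at most $\zeta_0$ to at least $\zeta_0+5$.

All summands of $W$, taken with their signs, are nondecreasing at all times. The claim follows. ∎

#### Step 3. From the flow to a smooth function

We average along orbits, as in classical constructions of Lyapunov functions:
$$
g_0(w)=\frac12\sum_j\big(\kappa(x_j)^2-\kappa(y_j)^2\big)-\frac12\kappa(q)^2+\int_0^\tau W(\phi_t(w))\,dt.
$$
The part before the integral is continuously differentiable and nondecreasing along the flow. The derivative of the integral along the flow is $W(\phi_\tau(w))-W(w)$. Hence
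$$
\langle\nabla g_0(w),V(w)\rangle\ge1\tag{8}
$$
at every ordinary point where $g_0$ is differentiable.

The gradient of $\frac12\|q\|^2-\frac12\kappa(q)^2$ is $\Pi q$, and $\phi_t$ is $C$-Lipschitz for $t\le\tau$. So $p_0=g_0-Q$ is $\ell$-Lipschitz with $|p_0(0)|\le\ell$, for an absolute constant $\ell$.

Let $p_1(w)$ be $p_0(w)$ truncated to the interval with endpoints $\pm\ell(2\ell+5-\|w\|)_+$. Then $p_1$ is $\ell$-Lipschitz, has bounded support, and equals $p_0$ for $\|w\|\le\ell+2$. Define $p$ by (4), where $\alpha=7\lambda\ell\le1$ is a small absolute constant. Lemma A.2 gives property 1 of the theorem.

**Lemma B.3.** If $\|w\|\ge\ell+1$, or if all points within distance $\alpha$ of $w$ are ordinary, then $\|\nabla(Q+p)(w)\|\ge c$.

**Proof.** In the first case the norm is at least $\|w\|-\ell\ge1$.

Now let $\|w\|<\ell+1$. By (8), for almost every $w'$ within distance $\alpha$ of $w$,
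$$
\langle\nabla Q(w)+\nabla p_1(w'),V(w)\rangle\ge1-C\alpha\ge\tfrac12.
$$
Since $p_1$ is Lipschitz, this bound integrates along segments. For all $\|w'-w\|\le6\lambda\ell$ and all sufficiently small $s>0$,
$$
p_1(w'+sV(w))-p_1(w')\ge s\big(\tfrac12-\langle\nabla Q(w),V(w)\rangle\big).
$$
The restricted form of (4) transfers this inequality to $p$ at $w$. Thus $\langle\nabla(Q+p)(w),V(w)\rangle\ge1/2$, and $\|V\|\le C$. ∎

#### Step 4. Counting queries

A *probe* at $q\in\mathbb R^n$ returns the largest $i$ with $\langle v_i,q\rangle>1/8$, or $i=0$ if there is none. It also returns $v_0,\dots,v_{\min\{i+5,P\}}$.

This answer determines $B$ and all $s_j$ within distance $1/8$ of $q$. Indeed, on that ball every vertex of index above $i$ has inner product at most $1/4$. By (6), only segments with endpoints of index at most $i+1$ can affect $\min\{r,5\}$, and $\iota\le i$. If $i<P-1$, the ball contains no terminal point.

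A query to $(p,\nabla p)$ at $w$ can be answered with $C$ probes of norm at most $C$. For $\|w\|>2\ell+6$, the answer is zero. Otherwise, follow $\phi_t(w)$ on $[0,\tau]$ and probe its components $q,y_0,\dots,y_{10}$ at regular times. Choose the constant time step so that the state moves by at most $1/16$ between probes. Each set of probes determines $V$ within distance $1/8$ of the current state, and hence the next piece of the orbit.

For small enough $\alpha$, Grönwall's inequality keeps every orbit starting within $\alpha$ of $w$ within $1/16$ of this orbit. These orbits are then determined too, and so is $p$ near $w$. If no probe returns $i\ge P-1$, Lemma B.3 applies at $w$.

Treat the output as one more query. An algorithm with $\exp(cn)$ queries then makes at most $Z=\lceil C\exp(cn)\rceil$ probes. Put $P=5Z$. The simulation uses only revealed vertices, and we stop it if they violate (5).

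Number the probes $j=0,\dots,Z-1$, and call probe $j$ *lucky* if it returns $i>5j$. If no earlier probe was lucky, the location of probe $j$ is a fixed function of the seed and $v_0,\dots,v_{5j}$. These are independent of the later vertices. By Lemma A.1, the probability of a lucky probe or a failure of (5) is at most
$$
2\big(ZP+(P+1)^2\big)\exp(-c'n)
$$
for an absolute $c'>0$. This is below $1/10$ for $c\le c'/4$ and $n\ge C$. Outside this event, Lemma B.3 applies to the output. This proves Theorem 3.1. ∎

### B.2 The chain

Fix smooth functions $\Psi,\Phi,\Lambda$ on $\mathbb R$ such that:

- $\Psi$ is nondecreasing, equals 0 on $(-\infty,\frac14]$ and equals 1 on $[\frac12,\infty)$;
- $\Phi\ge0$ is nondecreasing, $\Phi'=1$ on $[-1,\frac12]$, and $\Phi'=0$ outside $(-2,1)$;
- $\Lambda$ is nonincreasing, $\Lambda'=-1$ on $(-\infty,-1]$, and $\Lambda=0$ on $[-\frac12,\infty)$.

Let $u=(u_{il})\in\mathbb R^{N\times k}$ consist of $N$ blocks of width $k$, with norm $\|u\|_k^2=\frac1k\sum u_{il}^2$. Wide blocks will stop a single lucky worker from advancing, which avoids a loss of $\log M$. Define
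$$
\bar u_0=1,\qquad\bar u_i=\frac1k\sum_l\Psi(u_{il}),\qquad\chi_i=1-\Psi\big(2\|(\bar u_j)_{j>i}\|\big).
$$
The chain $h$ and its *masks* $\mu_{il}$ are
$$
h(u)=\frac1k\sum_{i,l}\big(\Lambda(u_{il})-\Psi(\bar u_{i-1})\Phi(u_{il})\big),\qquad
\mu_{il}(u)=\frac1k\Psi(\bar u_{i-1})\Phi(u_{il})\chi_i.
$$
When $\chi_i=1$, adding $\mu_{il}$ cancels the corresponding product in $h$.

**Lemma B.4.** With derivatives measured in $\|\cdot\|_k$:

1. $\|\mathrm dh\|\le C\sqrt N$ and $\|\mathrm d^2h\|\le C$.
2. $\mathrm dh(u)[u-\mathbf 1]\ge0$ everywhere, and it is at least $1/4$ if $\bar u_N<1/2$.
3. $\sum_{i,l}\|\mathrm d\mu_{il}\|^2\le C$. If $|\xi_i|\le2$, the first two derivatives of $\sum_{i,l}\xi_i\mu_{il}$ are bounded by $C$.

**Proof.** The block averages of $\Psi$, $\Phi$ and $\Lambda$ have first and second derivatives bounded by $C$, and the first two averages are bounded. Each block of terms in $h$ involves two consecutive blocks of $u$. This gives 1.

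Every partial derivative $\partial h/\partial u_{il}$ is nonpositive and vanishes when $u_{il}\ge1$. This gives the first part of 2. If $\bar u_N<1/2$, take the first $i$ with $\bar u_i<1/2$. Then $\Psi(\bar u_{i-1})=1$, and more than $k/2$ entries of block $i$ are below $1/2$. Each such entry has $\partial h/\partial u_{il}\le-1/k$ and contributes at least $1/(2k)$.

The map $u\mapsto(\bar u_j)_j$ has bounded first and second derivatives, and so does $\chi_i$. The mask $\mu_{il}$ and its derivatives vanish unless $\bar u_{i-1}>1/4$ and $\bar u_j<1/4$ for all $j>i$. At most two indices $i$ satisfy this at any point. Moreover $\|\mathrm d\mu_{il}\|\le C/\sqrt k$, and $\sum_l\mu_{il}$ is a product of three bounded functions with bounded derivatives. This gives 3. ∎

### B.3 The combined function

Give the minimizing player an additional variable $x'\in\mathbb R^{n'}$. Let $U$ be a uniformly random $n'\times Nk$ matrix with orthonormal columns, independent of $p$.

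For a parameter $a\ge1$, put $r_0=C_0a\sqrt N$. Let $\varpi$ be a smooth radial map that is the identity on the ball of radius $r_0$ and satisfies $\|\varpi\|\le2r_0$, $\|\mathrm d\varpi\|\le C$ and $\|\mathrm d^2\varpi\|\le C/r_0$. With $u=\frac{\sqrt k}aU^\top\varpi(x')$, define
$$
f(w,x')=Q(w)+\big(1-\Psi(\bar u_N)\big)p(w)+A\,h(u)+\tfrac12\big(\|x'\|-r_0/2\big)_+^2,
$$
$$
f^\xi=f+A\sum_{i,l}\xi_{il}\,\mu_{il}(u).
$$

**Lemma B.5.** For suitable absolute constants $A$ and $C_0$, the function $f$ has a $C$-Lipschitz gradient. It satisfies the Minty condition at $z^*=(0,\frac a{\sqrt k}U\mathbf 1)$, and $\|z^*\|=a\sqrt N$.

**Proof.** As a map into $\|\cdot\|_k$, $x'\mapsto u$ has first derivative at most $C/a$ and second derivative at most $C/(ar_0)$. Smoothness follows from Lemma B.4 and property 1 of $p$.

Let $\|x'\|\le r_0$, and consider the contributions to $\langle F(z),z-z^*\rangle$. That of $Q$ is $\|w\|^2$. That of the last term is nonnegative when $C_0\ge2$. The chain contributes $A\,\mathrm dh(u)[u-\mathbf 1]$. The remaining contribution is
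$$
\big(1-\Psi(\bar u_N)\big)\big\langle(\nabla_xp,-\nabla_yp),w\big\rangle-p(w)\Psi'(\bar u_N)\frac1k\sum_l\Psi'(u_{Nl})(u_{Nl}-1).
$$
It vanishes when $\bar u_N\ge1/2$. Otherwise it is at least $-C_1$ for an absolute constant $C_1$, because $p$ and $\Psi'$ have bounded support. By Lemma B.4, $A=4C_1$ suffices.

For $\|x'\|\ge r_0$, the last term contributes at least $\|x'\|^2/4$. All other terms together contribute at least $-C-C\sqrt N\|x'\|$. The sum is nonnegative for large $C_0$. ∎

The next lemma is the usual random rotation argument [9, 11], in the form we need.

**Lemma B.6.** Fix the seed, $p$, and the coefficients $\xi$ used in every call. Suppose each call is assigned index sets $S^-\subseteq S^+$, independent of $U$, such that:

1. $S^-$ contains the set $S^+$ of every call whose answer is available to it.
2. On the open set where $|u_{il}|<1/4$ for all $(i,l)\notin S^-$, the function $f^\xi$ is unchanged when the entries outside $S^+$ are replaced by zero.
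3. No $S^+$ meets block $N$.

If $n'\ge CNk\log(2MTNk)$, then with probability at least $9/10$ the output has $\bar u_N=0$.

**Proof.** Consider the run in which each call is answered after zeroing the entries outside its $S^+$. In this run a query depends on $U$ only through the columns in $S^-$. The output depends only on blocks $1,\dots,N-1$, which we take as its set $S^-$.

Given the columns in $S^-$, any other column is uniform on the unit sphere of a subspace of dimension at least $n'-Nk$. Since $\|\varpi\|\le2C_0a\sqrt N$, Lemma A.1 gives
$$
\mathbb P\big(|u_{il}|\ge1/4\big)\le2\exp\big(-c(n'-Nk)/(Nk)\big)\quad\text{for }(i,l)\notin S^-.
$$
By a union bound, with probability at least $9/10$ none of these events occurs at any query or at the output. By condition 2 and induction, this run then coincides with the true run. ∎

### B.4 Proof of Theorems 3.2 and 3.4

We apply Lemma B.6 to three oracles.

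**(a) Equal functions and exact oracles.** Take $N=T+1$, $k=1$ and $\xi=0$. For the $t$-th call of any worker, let $S^-$ be the blocks before $t$, and let $S^+$ also include block $t$. On the set in condition 2 we have $\bar u_i=0$ for $i\ge t$, so $f$ does not depend on the blocks after $t$.

**(b) Heterogeneity.** Take $N=K+1$ and $k=1$. Split the workers into groups of sizes $\lceil M/2\rceil$ and $\lfloor M/2\rfloor$. Set $\xi_i^m=1$ on the first group for odd $i$, and on the second group for even $i$. On the other group, use the common value in $[-2,0)$ that makes $\sum_m\xi_i^m=0$.

The functions $f_m=f^{\xi^m}$ average to $f$. By Lemma B.4, they have $C$-Lipschitz gradients and $\|F_m-F\|\le C/a$.

For worker $m$ in round $t$, choose $j\in\{t,t+1\}$ with $\xi_j^m=1$, and let $S^-=S^+$ be the blocks before $j$. Conditions 1 and 3 hold. On the set in condition 2 we have $\bar u_i=0$ for $i\ge j$, so $\chi_j=1$. The mask cancels the dependence on block $j$, and all later products and masks vanish.

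**(c) Noise.** Take $N=K+1$, $k=\lceil32\ln(10MK)\rceil$ and $\theta=1/(8H)$. All workers have $f_m=f$. Each call uses $f^\xi$ with independent entries
$$
\xi_{il}=\begin{cases}1&\text{with probability }1-\theta,\\1-1/\theta&\text{with probability }\theta.\end{cases}
$$
These have mean zero and variance at most $1/\theta$. By Lemma B.4, the oracle is unbiased with variance at most $CH/a^2$.

For worker $m$ in round $t$, let $S^-=S^+$ contain the blocks before $t$. Add each pair $(t,l)$ for which $\xi_{tl}\ne1$ in at least one of this worker's $H$ calls in that round. The pairs are added independently, each with probability at most $1/8$. By Hoeffding's inequality, with probability at least $1-MK\exp(-k/32)\ge9/10$, no worker adds more than $k/4$ pairs in any round.

On that event and on the set in condition 2, we have $\bar u_t\le1/4$ and $\bar u_i=0$ for $i>t$. All later products and masks vanish, and $\chi_t=1$. The masks cancel the dependence on the remaining entries of block $t$. Conditions 1 and 3 are immediate.

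**The output.** Take $n=\lceil C\log(2MT)\rceil$ in Theorem 3.1. Given $U$ and the samples, the whole algorithm can be simulated with $MT$ queries to $(p,\nabla p)$. In each of the three cases, with probability at least $7/10$, its output has both $\bar u_N=0$ and $\|\nabla(Q+p)(w)\|\ge c$. There $\nabla_wf=\nabla(Q+p)$, so $\|F(\hat z)\|\ge c$.

**Scaling.** Replace every function $g(z)$ above by $(Ls^2/C)\,g(z/s)$, where $s=R/(a\sqrt N)$. Assumptions 1 and 2 now hold, and the lower bound becomes
$$
\|F(\hat z)\|^2\ge\frac{cL^2R^2}{a^2N}.
$$
For an absolute constant $C_2$, the heterogeneity in (b) is at most $C_2LR/(a^2\sqrt N)$. The standard deviation in (c) is at most $\sqrt H$ times this quantity.

In (a), take $a=1$. In (b) and (c), take
$$
a^2=\max\Big\{1,\frac{C_2LR}{\delta_0\sqrt N}\Big\},
$$
with $\delta_0=D$ and $\delta_0=\sigma/\sqrt H$ respectively. There is nothing to prove if $\delta_0=0$. Assumptions 3 and 4 then hold, and the bound is
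$$
c\min\Big\{\frac{L^2R^2}N,\frac{LR\delta_0}{\sqrt N}\Big\}.
$$
The dimension in (b) is $23n+n'=O(K\log(MT))$. This proves Theorem 3.2 and the first bound of Theorem 3.4.

When all workers have the same oracle, one worker can simulate the whole algorithm in a single round of $MT$ calls. Case (c) with $(M,K,H)$ replaced by $(1,1,MT)$ therefore gives the second bound of Theorem 3.4. ∎

## C Proof of Theorems from Section 4

### C.1 Minibatch method: proof of Theorem 4.1

The estimates are unbiased for $F$ and have variance at most $\beta^2=4\sigma^2I/(MT)$. Expanding the update gives
$$
\mathbb E\Big[\langle F(z_{t+1/2}),z_t-z^*\rangle-\frac\gamma2\|g_{t+1/2}\|^2\Big]=\frac{\mathbb E\|z_t-z^*\|^2-\mathbb E\|z_{t+1}-z^*\|^2}{2\gamma}.
$$
Average over $t$ and apply Lemma A.3:
$$
\mathbb E\|F(\hat z)\|^2\le C\Big(\frac{L^2R^2}I+\frac{\sigma^2I}{MT}\Big).
$$
The choice of $I$ gives the theorem. ∎

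### C.2 Local method: proof of Theorem 4.2

The algorithm uses $2J-1\le K$ rounds and at most $H$ calls per worker in each. For the analysis we also perform the omitted last correction, which does not affect the output. Fix one outer iteration and write $\operatorname{avg}$ for the average over $t=0,\dots,I-1$.

*The local round.* The point $z_{t+1}$ minimizes
$$
\langle g_{t+1/2},z\rangle+\frac1{2\gamma}\|z-z_t\|^2+\frac\rho2\|z-w\|^2.
$$
Strong convexity and Young's inequality give, for every $u$,
$$
\langle g_{t+1/2},z_t-u\rangle+\frac\rho2\|z_{t+1}-w\|^2-\frac\gamma2\|g_{t+1/2}\|^2\le\frac\rho2\|u-w\|^2+\frac{\|z_t-u\|^2-\|z_{t+1}-u\|^2}{2\gamma}.
$$
Average over $t$, using $z_0=w$ and $\rho\ge1/(\gamma I)$. The right side becomes at most $\rho\|u-w\|^2$. The inequality holds pathwise, so we may take $u=w-\bar g/(2\rho)$:
$$
\operatorname{avg}\Big[\langle g_{t+1/2},z_t-w\rangle+\frac\rho2\|z_t-w\|^2-\frac\gamma2\|g_{t+1/2}\|^2\Big]\le-\frac{\|\bar g\|^2}{4\rho}.
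$$
The conditional mean of $g_{t+1/2}$ is within $D$ of $F(z_{t+1/2})$, and $D\|z_t-w\|\le\frac\rho2\|z_t-w\|^2+\frac{D^2}{2\rho}$. Therefore
$$
\mathbb E\operatorname{avg}\Big[\langle F(z_{t+1/2}),z_t-w\rangle-\frac\gamma2\|g_{t+1/2}\|^2\Big]\le\frac{D^2}{2\rho}-\frac{\mathbb E\|\bar g\|^2}{4\rho}.\tag{9}
$$

*The correction round.* Given the local trajectory, $\Delta$ has mean $\operatorname{avg}(F-F_1)(z_{t+1/2})$. The squared coefficients of $d_1,\dots,d_M$ in $\Delta$ sum to at most 1, so $\mathbb E\|\Delta\|^2\le D^2+\sigma^2/H=\delta^2$. The anchor $w$ is fixed before the local round. Hence
$$
\begin{aligned}
\mathbb E\operatorname{avg}\langle F(z_{t+1/2}),w-z^*\rangle&=\mathbb E\langle\bar g+\Delta,w-z^*\rangle\\
&\le2\rho\,\mathbb E\big[\|w-z^*\|^2-\|w^+-z^*\|^2\big]+\frac{\mathbb E\|\bar g\|^2+\delta^2}{4\rho}.
\end{aligned}\tag{10}
$$

*Summation.* Add (9) and (10), so that the terms with $\bar g$ cancel. Average over the $J$ outer iterations and apply Lemma A.3 with $\beta^2=D^2+\sigma^2/b$:
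$$
\mathbb E\|F(\hat z)\|^2\le32L\Big(\frac{2\rho R^2}J+\frac{\delta^2}\rho\Big)+34\Big(D^2+\frac{\sigma^2}b\Big).
$$
Since $IJ\ge T/(8b)$, the choice of $\rho$ bounds this by
$$
C\Big(\frac{L^2R^2b}T+\frac{\sigma^2}b+\frac{LR\delta}{\sqrt K}+D^2\Big).
$$
The choice of $b$ gives
$$
\frac{L^2R^2b}T\le\frac{L^2R^2}T+\frac{LR\sigma}{\sqrt T},\qquad\frac{\sigma^2}b\le\frac{LR\sigma}{\sqrt T}+\frac{3\sigma^2}H.
$$
Finally, $\sigma/\sqrt T\le\delta/\sqrt K$. ∎

### C.3 Proof of Theorem 4.3

The lower bound is in Section 3.3. For the upper bound there are three cases.

1. If $\sigma\ge LR\sqrt{MT}$, output $0$. Its error is at most $L^2R^2\le\mathcal E$.
2. Otherwise, if $H\ge2$ and $\delta\le LR/\sqrt K$, use Algorithm 2. Here $\delta^2\le LR\delta/\sqrt K\le\mathcal E$, so Theorem 4.2 gives $C\mathcal E$.
3. In the remaining case $H=1$ or $\delta>LR/\sqrt K$, so $L^2R^2/K\le\mathcal E$. Output $0$ if $K=1$, and use Algorithm 1 if $K\ge2$. Since $\sigma^2/(MT)\le LR\sigma/\sqrt{MT}\le\mathcal E$, Theorem 4.1 gives $C\mathcal E$. ∎
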